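# The Price of Unbiasedness for Overlapping Employer-Employee Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Employer-employee (ER-EE) privacy hides the size of every establishment to within a factor $1+\alpha$. Haney et al. showed how to release one table under this guarantee without bias, with an error in each cell that scales with the cell's largest establishment. We ask whether both properties can be kept when many overlapping tables are released together.

We study pure $(\alpha,\epsilon)$-ER-EE privacy with $\alpha\le1$, tables over establishment attributes, and root mean squared error. If bias is allowed, every additive noise mechanism of ordinary differential privacy (with noise proportional to $1/\epsilon$) can be made ER-EE private. Its error in a cell whose largest establishment has size $x_v$ grows by a factor of at most $62(1+\alpha x_v)$.

Removing the bias has a further cost, whose exponent we determine. Fix $\alpha$ and $\epsilon$ with $k=\epsilon/\ln(1+\alpha)>2$. In the worst case over $T$ tables on $n$ establishments, unbiasedness multiplies the error by $\min(\sqrt T,n^{1/k})^{1+o(1)}$. For $2<p<k$, an unbiased algorithm avoids this factor if the largest size in each cell is replaced by the $\ell_p$ norm of the sizes. For $p>k$ this is impossible in general.

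**Keywords:** ER-EE privacy, unbiased estimation, linear queries, lower bounds

## 1. INTRODUCTION

A statistical agency tabulates the same establishments many times, by several levels of geography, by industry and by ownership. Users add and subtract the published counts, so it matters that the counts are unbiased. Establishment sizes are very uneven, so it also matters that a large employer in one cell does not add noise to the others.

Haney et al. [9] introduced ER-EE privacy for these data. Their Smooth Gamma algorithm has both properties for one table. It is unbiased, and its error in cell $v$ is $O((1+\alpha x_v)/\epsilon)$, where $x_v$ is the size of the largest establishment in $v$.

For several tables they use sequential composition, which has two drawbacks. First, each table needs a budget above $5\ln(1+\alpha)$. At their baseline of $\alpha=0.1$ and $\epsilon=2$, at most four tables can be released. Second, composition ignores the relations among the tables, which ordinary differential privacy exploits to great effect [10, 11, 14].

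An alternative is to perturb each establishment once, as in input noise infusion [7], using log-Laplace factors. This supports any number of tables, but the error in a cell is then proportional to the $\ell_2$ norm of its establishment sizes. That norm can exceed the largest size by the square root of the number of establishments. This leaves two questions:

- Can every collection of tables be released with the error of ordinary differential privacy, scaled in each cell by that cell's largest establishment?
- Can this be done without bias?

The first answer is yes. The second is no, and the loss is governed by the ratio $k=\epsilon/\ln(1+\alpha)$. We prove the following for pure ER-EE privacy with $\alpha\le 1$, tables over establishment attributes, and root mean squared error.

(i) Suppose additive noise answers the tables under $\epsilon$-differential privacy for workers, for every $\epsilon$, with error $\sigma_v/\epsilon$ in cell $v$. We obtain a biased ER-EE private algorithm with error at most $62\sigma_v(1+\alpha x_v)/\epsilon$. It needs no minimum budget. Among guarantees of this form that hold for all $\epsilon$ and for any number of establishments of each type, it is optimal up to a constant (Sec. 3).

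(ii) For $2<p<k$, we remove the bias exactly. The largest size in the error bound is replaced by the $\ell_p$ norm of the sizes, and the constant depends on $p$ and $k$ (Sec. 4.1).

(iii) For $k>2$ and $T$ tables, the bias can instead be removed at the cost of a factor $O_k(\sqrt T)$. We also release any $T$ tables without bias with error $O_k(T(1+\alpha x_v)/\epsilon)$. This is the rate of composition, but the required budget no longer grows with $T$ (Sec. 4.2).

(iv) For fixed $\alpha,\epsilon$ with $k>2$, we construct $T$ tables on $n$ establishments on which every unbiased algorithm loses a factor $\min(\sqrt T,n^{1/k})^{1-o(1)}$ against (i). Thus the threshold $p=k$ in (ii) and the exponent of $\sqrt T$ in (iii) are both sharp (Sec. 5).

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2. PRELIMINARIES

**Database and Queries.** There are $n$ establishments with public attributes and private sizes $x\in\{0,1,2,\dots\}^n$. A *cell* is a nonempty set $v\subseteq[n]$, and its count is $q_v(x)=\sum_{i\in v}x_i$. A *table* is a family of disjoint cells, such as a marginal over establishment attributes. A *workload* $Q$ is the list of cells of finitely many tables.

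Let $q(x)=(q_v(x))_{v\in Q}$, extended linearly to real vectors. Let $a_i\in\{0,1\}^Q$ indicate the cells that contain $i$. We write
$$x_v=\max_{i\in v}x_i,\qquad s_i=1+\alpha x_i,\qquad s_v=1+\alpha x_v,\qquad \|s\|_{v,p}=\Big(\sum_{i\in v}s_i^p\Big)^{1/p}.$$

The *error* of an algorithm $\mathcal M$ in cell $v$ on input $x$ is
$$\mathrm{err}_v=\big(\mathbb E(\mathcal M_v(x)-q_v(x))^2\big)^{1/2}.$$
Error bounds are asserted for all $v$ and $x$ unless stated otherwise. The algorithm is *unbiased* if $\mathbb E\,\mathcal M(x)=q(x)$ for all $x$. We write $\mathrm{Lap}(b)$ for the distribution with density proportional to $e^{-|z|/b}$.

**Privacy.** Throughout, $0<\alpha\le1$, $\epsilon>0$, and
$$\lambda=\ln(1+\alpha),\qquad k=\epsilon/\lambda .$$

DEFINITION 2.1 (ER-EE PRIVACY [9]). *Two databases are neighbors if they differ in one coordinate, whose two values $y<y'$ satisfy $y'\le\max((1+\alpha)y,\,y+1)$. An algorithm $\mathcal M$ is $(\alpha,\epsilon)$-ER-EE private if $\Pr[\mathcal M(x)\in S]\le e^\epsilon\Pr[\mathcal M(x')\in S]$ for all neighbors $x,x'$ and all measurable $S$.*

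This is the strong definition of [9], written in terms of sizes. Our algorithms read only the sizes. Our lower bounds also cover algorithms that read worker records: fix disjoint lists of workers, and let establishment $i$ employ the first $x_i$ workers on its list.

Between neighbors, $\ln s_i$ changes by at most $\lambda$. Allowing only $y'=y+1$ gives *edge differential privacy*, which protects individual workers but not establishment sizes.

**The Benchmark.** We compare against additive noise for edge differential privacy.

DEFINITION 2.2 (SLIDING NOISE). *A sliding noise for $Q$ is a mean-zero random vector $Z\in\mathbb R^Q$, with finite standard deviations $\sigma_v$, such that for all $i\in[n]$, $\theta\in\mathbb R$ and measurable $S$,*
$$\Pr[Z+\theta a_i\in S]\le e^{|\theta|}\Pr[Z\in S].$$

The name follows the sliding property of [16]. For every $\epsilon$, the release $q(x)+Z/\epsilon$ is $\epsilon$-edge differentially private and unbiased, with error $\sigma_v/\epsilon$.

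For $T$ tables, independent $\mathrm{Lap}(T)$ coordinates form a sliding noise with $\sigma_v=\sqrt2\,T$. The matrix mechanism with Laplace noise [14] and the $K$-norm mechanism [10] give others, often much smaller. For example, all ranges over $n$ ordered establishments admit $\sigma_v=O(\log^{3/2}n)$ [11].

## 3. RELEASING A WORKLOAD WITH BIAS

### 3.1 Layered Algorithm

We cut each $s_i$ at the powers of two. Layer $j$ records the fraction of $[2^j,2^{j+1}]$ that lies below $s_i$. A large establishment fills many layers, but passing to a neighbor changes these fractions by at most $2\lambda$ in total. We can therefore answer the workload on all layers without dividing the budget among them.

Each cell must then discard the high layers that contain only noise. Its true layer counts are nonincreasing, so the decision about a layer can be left to a vote of the layers beneath it.

**Algorithm 1** Layered

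**Input:** sizes $x$, parameters $\alpha,\epsilon$, a sliding noise $Z$.

1. For $j\ge0$ and $i\in[n]$, set $h_j(i)=\min(1,\max(0,2^{-j}s_i-1))$.
2. Set $Y_j=q(h_j)+(2\lambda/\epsilon)Z_j$, where $Z_0,Z_1,\dots$ are independent copies of $Z$.
3. Let $\eta_v=2\lambda\sigma_v/\epsilon$. Call layer $j$ *heavy* for $v$ if $Y_{j,v}>10\eta_v$, and *light* otherwise.
4. Set $B_{j,v}=1$ if, for every $w\in\{1,\dots,j\}$, at least $w/2$ of the layers $j-w,\dots,j-1$ are heavy for $v$. Otherwise set $B_{j,v}=0$. In particular, $B_{0,v}=1$.

**Output:** $\alpha^{-1}\sum_{j\ge0}2^jB_{j,v}Y_{j,v}$ for each cell $v$.

THEOREM 3.1. *For every workload and every sliding noise, Algorithm 1 is $(\alpha,\epsilon)$-ER-EE private and has*
$$\mathrm{err}_v\le62\,\sigma_v s_v/\epsilon .$$

The bound does not depend on the sizes of establishments outside $v$. This holds even if the underlying mechanism computes $v$ by subtracting aggregates that contain much larger employers.

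The sum in the output has finitely many nonzero terms almost surely. Given any public bound on the sizes, an implementation can omit the layers above that bound and keep the same guarantees. The same applies to Algorithm 2 below.

### 3.2 Optimality

Let $Q^{(c)}$ be the workload obtained by replacing every establishment with $c$ establishments that lie in the same cells. A sliding noise for $Q$ is also one for $Q^{(c)}$.

THEOREM 3.2. *Fix $Q$, $\alpha$ and numbers $(\tau_v)_{v\in Q}$.*

*(a) Suppose that for every $\epsilon\in(0,1]$, some $\epsilon$-edge differentially private algorithm for $Q$ has $\mathrm{err}_v\le\tau_v/\epsilon$. Then $Q$ has a sliding noise with $\sigma_v\le\tau_v$.*

*(b) Suppose that for every $\epsilon\in(0,1]$ and every $c$, some $(\alpha,\epsilon)$-ER-EE private algorithm for $Q^{(c)}$ has $\mathrm{err}_v\le\tau_vs_v/\epsilon$. Then $Q$ has a sliding noise with $\sigma_v\le(1+\alpha)\tau_v$.*

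Part (a) is a version of a standard reduction [2]. It shows that, for guarantees of this form, neither additivity nor unbiasedness costs anything under edge differential privacy. Part (b) shows that Theorem 3.1 is optimal among such guarantees within a factor of $124$, in all cells at once.

## 4. UNBIASED ALGORITHMS

### 4.1 Parity Correction

Algorithm 1 is biased because it sometimes discards a nonempty layer. We give each discarded layer a random weight instead. The weight must have mean exactly one whenever *some* establishment in the cell reaches the layer. It should also be bounded, and usually zero on layers far above the largest establishment.

We build such a weight from one noisy copy of each size. The tail of the Laplace distribution is memoryless, so an establishment that reaches a layer can be assigned a sign whose mean is exactly zero, whatever its size. In a product of independent signs, one such factor makes the whole mean zero.

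**Algorithm 2** Layered with Parity Correction

**Input:** sizes $x$, parameters $\alpha,\epsilon$, a sliding noise $Z$, an exponent $2<p<k$.

1. Run Algorithm 1 with budget $\epsilon-p\lambda$ to obtain all $Y_{j,v}$ and $B_{j,v}$.
2. Set $U_i=s_ie^{\xi_i}$, with independent $\xi_i\sim\mathrm{Lap}(1/p)$.
3. Set $G_{j,v}=1-\prod_{i\in v}\phi_j(U_i)$, where
$$\phi_j(u)=\begin{cases}+1& u<2^{j-1/p},\\ -1& 2^{j-1/p}\le u<2^j,\\ 0& u\ge2^j.\end{cases}$$
4. Set $W_{j,v}=B_{j,v}+(1-B_{j,v})G_{j,v}$.

**Output:** $\alpha^{-1}\sum_{j\ge0}2^jW_{j,v}Y_{j,v}$ for each cell $v$.

THEOREM 4.1. *For $2<p<k$, Algorithm 2 is $(\alpha,\epsilon)$-ER-EE private and unbiased, and*
$$\mathrm{err}_v\le\frac{\sigma_v}{\epsilon-p\lambda}\big(62\,s_v+c_p\|s\|_{v,p}\big),\qquad c_p=4\Big(\frac43+\frac1{1-2^{2-p}}\Big)^{1/2}.$$

For $p\ge3$ we have $c_p<8$. At $\alpha=0.1$ and $\epsilon=2$, the choice $p=10$ spends less than half of the budget on the correction. The error then scales with the $\ell_{10}$ norm of the sizes.

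### 4.2 Sampled Correction

A second way to remove bias is to release one randomly chosen table without bias, and scale up its difference from Algorithm 1. We use the following form of smooth sensitivity, whose noise is a simplified version of that in [12].

LEMMA 4.2. *For $2<p<k$, one table can be released under $(\alpha,\epsilon)$-ER-EE privacy without bias and with*
$$\mathrm{err}_v=\Big(\frac{2}{(p-1)(p-2)}\Big)^{1/2}\frac{(p+1)s_v}{\epsilon-p\lambda}.$$

THEOREM 4.3. *Let $k>2$, and let $Q$ consist of $T$ tables and have a sliding noise with standard deviations $\sigma_v$. Each of the following bounds is attained by an unbiased $(\alpha,\epsilon)$-ER-EE private algorithm:*

*(a) $\mathrm{err}_v=O_k(\sqrt T\,\sigma_vs_v/\epsilon)$;*

*(b) $\mathrm{err}_v=O_k(T\,s_v/\epsilon)$.*

*The constants depend only on $k$, and are absolute for $k\ge3$.*

By (b), unbiasedness costs only a constant factor when the benchmark is independent Laplace noise. A larger cost can arise only against a benchmark that exploits the structure of the workload.

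## 5. LOWER BOUNDS

DEFINITION 5.1 (PRICE OF UNBIASEDNESS). *Fix $\alpha$ and $\epsilon$. The price $\Pi(n,T)$ is the infimum of the numbers $\Pi$ with the following property. For every workload of at most $T$ tables on at most $n$ establishments, and every sliding noise for it, some unbiased $(\alpha,\epsilon)$-ER-EE private algorithm has $\mathrm{err}_v\le\Pi\,\sigma_vs_v/\epsilon$.*

Without the word "unbiased", this quantity would be at most $62$. A routine group privacy argument explains why Section 4 assumes $k>2$.

LEMMA 5.2. *If $k\le2$, every unbiased $(\alpha,\epsilon)$-ER-EE private algorithm for a cell has infinite error on some database.*

For $k>2$ the obstacle comes from the overlap among cells. Start with establishments of equal size and enlarge one of them, $i$, by a factor of about $L$. An unbiased algorithm must raise the cells containing $i$ on average, while keeping the other cells accurate. If no large group of cells shares many establishments, the raised cells nearly identify $i$ among $n$ candidates. But privacy allows the enlargement to change probabilities only by a factor of about $L^k$.

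DEFINITION 5.3 (SPREAD WORKLOAD). *A workload of $m$ cells on $n$ establishments is $r$-spread if at least $n/2$ establishments each lie in at least $m/2$ cells, and no $r$ cells have $r$ establishments in common.*

LEMMA 5.4. *Let $Q$ be $r$-spread and let $\rho\ge1$. Suppose an unbiased $(\alpha,\epsilon)$-ER-EE private algorithm has $\mathrm{err}_v\le\rho\,x_v$ on all databases whose sizes are at least $2/\alpha$. Then*
$$\rho\ge\min\Big(\frac{\sqrt{m/r}}{24},\ \frac{n^{1/k}}{136\,r}\Big).$$

To separate biased from unbiased algorithms, we need a spread workload that is easy under edge differential privacy. We give each establishment logarithmically many categorical attributes, and let each cell exclude one value of every attribute. When the values are random, inclusion-exclusion recovers every cell from a few low-order marginals.

LEMMA 5.5. *For all sufficiently large $n$ and all $1\le m\le n$, there is an $r$-spread workload of $m$ cells on $n$ establishments that has a sliding noise with*
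$$r,\ \max_v\sigma_v\ \le\ \exp\big(O(\sqrt{\ln n\,\ln\ln n})\big).$$

Together with Section 4, these lemmas give our main result.

THEOREM 5.6. *Fix $\alpha$ and $\epsilon$ with $k>2$, and let $\mu=\min(\sqrt T,n^{1/k})$. For all sufficiently large $\mu$,*
$$\mu\exp\big(-O(\sqrt{\ln\mu\,\ln\ln\mu})\big)\ \le\ \Pi(n,T)\ \le\ O(\mu\ln\mu),$$
*where the constants depend only on $\alpha$ and $\epsilon$.*

COROLLARY 5.7. *Fix $\alpha$ and $\epsilon$ with $k>2$. If $2<p<k$, there is a constant $C$ such that every workload and sliding noise admit an unbiased $(\alpha,\epsilon)$-ER-EE private algorithm with $\mathrm{err}_v\le C\sigma_v\|s\|_{v,p}/\epsilon$. If $p>k$, there is no such constant.*

The choice of error measure matters. The expected *absolute* error of the algorithm in Theorem 4.3(a) is only $O_k(\sigma_vs_v/\epsilon)$, because its correction is large but rare. So for $k>2$ the price is constant in the $L_1$ measure used in [9], although it is polynomial in the standard deviation.

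## 6. CONCLUSIONS

For tables over establishment attributes, protecting employers as well as workers multiplies the error of any sliding noise by $O(1+\alpha x_v)$ in cell $v$. When $k>2$, insisting on unbiased counts multiplies it again by $\min(\sqrt T,n^{1/k})^{1+o(1)}$ in the worst case.

These results are analytical. We have not optimized the constants or run experiments, and the released tables need not be consistent with one another. The lower bound is asymptotic and uses a randomly constructed workload. We leave open the price for specific geographic and industrial hierarchies, the endpoint $p=k$ of Corollary 5.7, and tables with worker attributes.

## APPENDIX

## A. RELATED WORK

**Privacy for establishments:** The model and the single-table error bound are from Haney et al. [9]. Per-record differential privacy [8, 18] instead lets the privacy loss grow with the size of a record. The closest later framework is that of Webb et al. [20], who combine size-dependent neighbors with Gaussian privacy accounting. One of their mechanisms reuses earlier noisy releases to calibrate the noise for further group-by queries. Algorithm 2 also combines two releases, but uses the noisy sizes to cancel bias. We know of no earlier constant-factor conversion for arbitrary workloads in these models, or of a lower bound like Theorem 5.6.

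**Smooth sensitivity and clipping:** Hladík and Tětek [12] improve the noise used with smooth sensitivity [16]. Applied here, their distribution has finite variance once a table's budget exceeds $2\lambda$, so composition still needs $\epsilon>2T\lambda$. Theorem 4.3(b) needs only $\epsilon>2\lambda$.

Splitting a sum into dyadic size classes and choosing a cutoff from the noisy class totals appears in Dong et al. [5]. They work under standard differential privacy with values at most $U$, and incur a factor $\log\log U$. Under pure privacy that factor is necessary [6]. Our layers are cumulative, which ER-EE privacy permits, and this is what lets the voting rule avoid such a factor.

**Unbiasedness:** Costs of unbiasedness in private mean estimation are studied in [13, 15]. The cost found here has a different source, since it is absent for the same workloads under edge differential privacy (Theorem 3.2(a)). Calmon et al. [3] construct estimators from Laplace noise that are unbiased on a half-line, and our $\phi_j$ is a bounded estimator of that kind. Theorem 4.3 uses the randomized telescoping method of Rhee and Glynn [17]. A sampled correction to a clipped private estimate also appears in [13].

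**Hard workloads:** Tomon [19] and Balla, Hambardzumyan and Tomon [1] construct dense Boolean matrices with small factorization norm and no large all-ones submatrix. They use random sets that pairwise meet in at most one point. Lemma 5.5 is a relative of their construction that allows larger intersections and uses inclusion-exclusion. The idea of seeking hardness in the complement of a union of almost disjoint cells was suggested by the function of Chattopadhyay, Mande and Sherif [4].

## B. PROOFS

For a random variable $X$, write $\|X\|=(\mathbb EX^2)^{1/2}$. In the analysis of Algorithms 1 and 2 we fix $x$ and $v$, and drop $v$ from $Y,B,G,W$ and $\eta$. Put $N_j=q_v(h_j)$ and $J=\lceil\log_2s_v\rceil$.

The $Y_j$ are independent, with means $N_j$ and standard deviation $\eta$. The sequence $N_j$ is nonincreasing and vanishes for $j\ge J$, and $2^J\le2s_v$. Since $2^jh_j(i)$ is the length of $[2^j,2^{j+1}]\cap[1,s_i]$,
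$$\sum_j2^jN_j=\sum_{i\in v}(s_i-1)=\alpha\,q_v(x).\tag{1}$$

CLAIM B.1. *(a) $\sum_j4^j\Pr[B_j=1]\le\frac{16}{3}4^J$. (b) $\|(1-B_j)N_j\|\le13\eta$ for every $j$.*

PROOF. (a) By Chebyshev's inequality, each layer numbered $J$ or higher is heavy with probability at most $1/100$. The event $B_{J+w}=1$ requires at least $w/2$ of the layers $J,\dots,J+w-1$ to be heavy. Its probability is therefore at most $2^w100^{-w/2}=5^{-w}$. The sum is at most $4^J\big(\frac13+\sum_{w\ge0}(4/5)^w\big)=\frac{16}34^J$.

(b) We may assume $N_j>13\eta$. Every layer below $j$ has mean at least $N_j$, so it is light with probability at most
$$\pi=\eta^2/(N_j-10\eta)^2\le1/9 .$$
If $B_j=0$, then for some $w$ at least $u=\lfloor w/2\rfloor+1$ of the $w$ layers just below $j$ are light. For a given $w$ this has probability at most $2^w\pi^u$. Each $u\ge1$ arises only from $w\in\{2u-2,2u-1\}$. Hence
$$\Pr[B_j=0]\le\sum_{u\ge1}(4\pi)^u\le9\pi .$$
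Finally, $N_j^2\pi\le(13/3)^2\eta^2$, so $N_j^2\Pr[B_j=0]\le(13\eta)^2$. □

PROOF OF **THEOREM 3.1**. **Privacy:** Let two neighbors have $s_i<s_i'$. Only coordinate $i$ of the $h_j$ changes, and only in finitely many layers. The changes $\Delta_j\ge0$ satisfy
$$\sum_j\Delta_j=\int_{s_i}^{s_i'}2^{-\lfloor\log_2u\rfloor}\,du\le\int_{s_i}^{s_i'}\frac2u\,du\le2\lambda .$$
By Definition 2.2, the two laws of the vector $Y_j$ are within a factor $\exp(\epsilon\Delta_j/(2\lambda))$ of each other. The layers are independent, so the joint laws are within a factor $e^\epsilon$. The remaining steps are postprocessing.

**Error:** By (1), $\alpha$ times the difference between the output and $q_v(x)$ equals
$$\sum_j2^jB_j(Y_j-N_j)-\sum_{j<J}2^j(1-B_j)N_j .\tag{2}$$
Since $B_j$ depends only on earlier layers, the terms of the first sum are orthogonal. By Claim B.1(a), that sum has norm at most $\sqrt{16/3}\,\eta2^J$. By Claim B.1(b) and the triangle inequality, the second sum has norm at most $13\eta2^J$. The total is at most $31\eta s_v$. Substituting $\eta=2\lambda\sigma_v/\epsilon$ and using $\lambda\le\alpha$ gives the bound. □

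PROOF OF **THEOREM 3.2**. Both parts follow from an averaging argument in the spirit of [2]. Suppose that for every integer $g\ge1$ there is an algorithm $\mathcal A_g$ on the grid $\{0,\dots,g^2\}^n$ that is $(1/g)$-edge differentially private. Suppose also that its error is at most $(\beta_v+o(1))g$ uniformly on the grid, as $g\to\infty$. We show that $Q$ has a sliding noise with $\sigma_v\le\beta_v$.

Let $H$ be uniform on the grid, and put $Z^g=(\mathcal A_g(H)-q(H))/g$. The second moments are bounded, so a subsequence converges in distribution to some $Z$ with $\mathbb EZ_v^2\le\beta_v^2$.

Fix $i$, a real $\theta$ and a bounded continuous $f\ge0$. Let $u=\lfloor\theta g\rfloor$, and let $e_i$ be the $i$th unit vector. Then
$$Z^g+(u/g)a_i=\big(\mathcal A_g(H)-q(H-ue_i)\big)/g .$$
The point $H-ue_i$ leaves the grid with probability at most $|u|/g^2$. When it stays in the grid, group privacy lets us replace $\mathcal A_g(H)$ by $\mathcal A_g(H-ue_i)$ at the cost of a factor $e^{|u|/g}$. The map $H\mapsto H-ue_i$ is injective, so
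$$\mathbb Ef\big(Z^g+(u/g)a_i\big)\le e^{|u|/g}\,\mathbb Ef(Z^g)+\frac{|u|}{g^2}\sup f .$$
In the limit, $\mathbb Ef(Z+\theta a_i)\le e^{|\theta|}\mathbb Ef(Z)$. Since $f$ was arbitrary, $Z-\mathbb EZ$ is the required sliding noise.

For (a), take $\epsilon=1/g$ and $\beta_v=\tau_v$.

For (b), take $\epsilon=1/g$, $c=g^2$ and $X=\lceil g/\alpha\rceil$. Encode $H$ by giving $H_i$ copies of establishment $i$ the size $X+\lfloor\alpha X\rfloor$, in a fixed order, and giving the other copies the size $X$. Adjacent grid points become neighbors. Run the given algorithm, subtract the counts of the database with all sizes $X$, and divide by $\lfloor\alpha X\rfloor$. This estimates $q_v(H)$ with error at most
$$\tau_vg\,\frac{1+\alpha(1+\alpha)X}{\lfloor\alpha X\rfloor}=\big((1+\alpha)\tau_v+o(1)\big)g .\qquad\square$$

PROOF OF **THEOREM 4.1**. **Privacy:** Between neighbors, one $\ln s_i$ changes by at most $\lambda$. Step 2 therefore costs $p\lambda$, and step 1 costs $\epsilon-p\lambda$.

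**The weights:** Clearly $G_j\in\{0,1,2\}$. For $u\le s_i$ we have $\Pr[U_i<u]=\frac12(u/s_i)^p$. If $j<J$, some $i\in v$ has $s_i>2^j$, and for this $i$
$$\Pr[U_i<2^{j-1/p}]=\tfrac12\Pr[U_i<2^j].$$
Thus $\mathbb E\phi_j(U_i)=0$, and independence gives $\mathbb EG_j=1$. As $G_j$ is independent of $B_j$,
$$\mathbb EW_j=1\quad\text{for all }j<J.\tag{3}$$

Next, $\Pr[U_i\ge u]\le\frac12(s_i/u)^p$ for all $u>0$. This is an equality for $u\ge s_i$. For $u<s_i$ it follows from $1-y/2\le1/(2y)$ with $y=(u/s_i)^p$. If $G_j\ne0$, some $i\in v$ has $U_i\ge2^{j-1/p}$. Writing $R=\|s\|_{v,p}$, a union bound gives $\Pr[G_j\ne0]\le(R/2^j)^p$. Splitting the following sum at $2^j=R$ yields
$$\sum_j4^j\Pr[G_j\ne0]\le\Big(\frac43+\frac1{1-2^{2-p}}\Big)R^2=\frac{c_p^2R^2}{16}.\tag{4}$$
By (4) and Claim B.1(a), only finitely many $W_j$ are nonzero, almost surely.

**Bias and error:** Decompose the error as in (2), with $W_j$ in place of $B_j$. The weight $W_j$ depends only on the $U_i$ and on earlier layers. The terms of the first sum are therefore orthogonal and have mean zero. Since $W_j^2\le B_j+4\cdot\mathbf 1[G_j\ne0]$, that sum converges in mean square, and its norm is at most
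$$\sqrt{16/3}\,\eta2^J+c_p\eta R/2 .$$
The second sum has mean zero by (3), so the output is unbiased. Since $|1-W_j|\le1-B_j$, the second sum has norm at most $13\eta2^J$. The total is at most $\eta(31s_v+c_pR/2)$. Now substitute $\eta=2\lambda\sigma_v/(\epsilon-p\lambda)$ and divide by $\alpha$. □

PROOF OF **LEMMA 4.2**. Add to each cell independent noise with density
$$\frac p{2b}\Big(1+\frac{|z|}b\Big)^{-p-1},\qquad b=\frac{(p+1)s_v}{\epsilon-p\lambda}.$$
Its mean is zero and its variance is $2b^2/((p-1)(p-2))$. The log-density is $(p+1)/b$-Lipschitz in $z$. Its derivative with respect to $\ln b$ is $-1+(p+1)|z|/(b+|z|)$, which lies in $[-1,p]$.

Passing from a database to a larger neighbor affects at most one cell of the table. It moves that count by at most $\max(1,\alpha x_v)\le s_v$, which costs $\epsilon-p\lambda$. It then changes $\ln b$ by at most $\lambda$, which costs $p\lambda$. □

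PROOF OF **THEOREM 4.3**. Reserve a budget of $(\epsilon+2\lambda)/2$ for one use of Lemma 4.2, with $p=\min(3,(k+6)/4)$. This budget exceeds $p\lambda$ by at least $(\epsilon-2\lambda)/4$. The resulting estimate $A^0_v$ is unbiased and has error $e_0=O_k(s_v/\epsilon)$. The remaining budget is $\epsilon'=(\epsilon-2\lambda)/2$. For $k\ge3$ we have $p\in[9/4,3]$ and $\epsilon-2\lambda\ge\epsilon/3$, so all the constants below are then absolute. Tables are always chosen independently of the data, so privacy follows by composition.

**Part (a):** Run Algorithm 1 with budget $\epsilon'$, obtaining $A_v$ with error $e=O_k(\sigma_vs_v/\epsilon)$. Compute $A^0$ on a uniformly random table, and let $I$ indicate that it is the table of $v$. Output
$$A_v+T\,I\,(A_v^0-A_v).$$
Since $\mathbb EI=1/T$, this is unbiased. Its error is at most $e+\sqrt T(e_0+e)$, and its expected absolute error is at most $2e+e_0$.

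It remains to check that $\sigma_v\ge1$. For $\theta>0$, the law of $Z_v+\theta$ has a density with values in $[e^{-\theta},e^\theta]$ relative to the law of $Z_v$. Comparing the two means gives $\theta\le(e^\theta-1)\sigma_v$. Now let $\theta\to0$.

**Part (b):** Add empty tables so that $T=2^h$, which at most doubles $T$. Order the tables at random and compute $A^0$ on the first one. For $1\le\ell\le h$, let $A^\ell$ be the output of Algorithm 1 on the first $2^\ell$ tables, using independent $\mathrm{Lap}(2^\ell)$ coordinates as the sliding noise and the budget
$$\epsilon_\ell=(1-2^{-1/4})\,2^{-(h-\ell)/4}\,\epsilon' .$$
These budgets sum to at most $\epsilon'$. Let $I_\ell$ indicate that the table of $v$ is among the first $2^\ell$. Output
$$A_v^h+\sum_{\ell=0}^{h-1}2^{h-\ell}I_\ell\,\big(A_v^\ell-A_v^{\ell+1}\big).$$

The law of $A_v^\ell$ is the same for every ordering in which it is defined, and $\mathbb EI_\ell=2^{\ell-h}$. The expectation therefore telescopes to the mean of $A_v^0$, which is $q_v(x)$.

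For $0\le\ell\le h$, the error of $A_v^\ell$ is $e_\ell=O_k(2^\ell\,2^{(h-\ell)/4}s_v/\epsilon)$. The total error is at most
$$e_h+\sum_{\ell<h}2^{(h-\ell)/2}(e_\ell+e_{\ell+1})=O_k\Big(\frac{2^hs_v}{\epsilon}\sum_{\ell\le h}2^{-(h-\ell)/4}\Big)=O_k(Ts_v/\epsilon).\qquad\square$$

For the lower bounds, fix an integer $X\ge2/\alpha$, and let $x^0$ have all sizes equal to $X$. For an integer $L\ge1$, let $x^i$ be obtained from $x^0$ by raising the size of establishment $i$ to $(1+L)X$. Write $\mathbb E_0$ and $\mathbb E_i$ for expectations on these inputs.

CLAIM B.2. *For an $(\alpha,\epsilon)$-ER-EE private algorithm and any nonnegative measurable function $f$ of its output, $\mathbb E_if\le(8L)^k\,\mathbb E_0f$.*

PROOF. From size $y$, one step reaches any larger size up to $y'=\lfloor(1+\alpha)y\rfloor$, and $y'-1/\alpha\ge(1+\alpha)(y-1/\alpha)$. Since $X-1/\alpha\ge X/2$, we can reach $(1+L)X\le2LX$ in at most $g=\lceil\ln(4L)/\lambda\rceil$ steps. Group privacy gives the factor $e^{\epsilon g}\le(4(1+\alpha)L)^k\le(8L)^k$. □

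PROOF OF **LEMMA 5.2**. Fix $i\in v$ and let $F=|\mathcal M_v-q_v(x^0)|/X$. Unbiasedness gives $\mathbb E_iF^2\ge L^2$, so $\mathbb E_i[F^2\mathbf 1_{F>L/2}]\ge3L^2/4$. By Claim B.2,
$$\mathbb E_0[F^2\mathbf 1_{F>L/2}]\ge\tfrac34\,8^{-k}L^{2-k}.$$
For $k\le2$ this does not tend to zero as $L\to\infty$. Hence $\mathbb E_0F^2=\infty$. □

PROOF OF **LEMMA 5.4**. Assume $\rho\le\sqrt{m/r}/24$, since otherwise we are done. Take $L=\lceil16r\rho\rceil\le17r\rho$, and put $F_v=|\mathcal M_v-q_v(x^0)|/X$. The error bound and unbiasedness give three facts:

- $\mathbb E_0F_v\le\rho$ for all $v$, and $\mathbb E_iF_v\le\rho$ if $i\notin v$.
- $\mathbb E_iF_v\ge L$ if $i\in v$.
- $\mathbb E_iF_v^2\le(L+\rho(1+L))^2\le9\rho^2L^2$ for all $v$.

Say that a set $V$ of cells *points to* $i$ if $|V|\ge r$ and at most $|V|/(2r)$ of its cells miss $i$. Any $V$ points to at most $2r$ establishments. To see this, choose $r$ distinct cells of $V$ at random. Each establishment that $V$ points to lies in all of them with probability at least $1/2$, while fewer than $r$ establishments lie in all of them.

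For $u\ge0$ let $V_u=\{v:F_v>u\}$, and define a function of the output by
$$f_i=\int_0^\infty|V_u|\cdot\mathbf 1[V_u\text{ points to }i]\,du .$$
Since $\int_0^\infty|V_u|\,du=\sum_vF_v$, the previous paragraph gives
$$\sum_if_i\le2r\sum_vF_v.\tag{5}$$

Now fix $i$, and consider the levels $u$ at which $V_u$ does not point to $i$. Those with $|V_u|<r$ contribute at most $\int_0^\infty\min(|V_u|,r)\,du$ to $\sum_vF_v$. This integral is the sum of the $r$ largest $F_v$, which is at most $(r\sum_vF_v^2)^{1/2}$. At every other such level, $|V_u|\le2r\,|\{v\in V_u:i\notin v\}|$. Therefore
$$\sum_vF_v\le f_i+\Big(r\sum_vF_v^2\Big)^{1/2}+2r\sum_{v\not\ni i}F_v.\tag{6}$$

Suppose $i$ lies in at least $m/2$ cells. Applying $\mathbb E_i$ to (6), with Jensen's inequality for the square root, gives
$$\frac{mL}2\le\mathbb E_if_i+3\rho L\sqrt{rm}+2rm\rho\le\mathbb E_if_i+\frac{mL}8+\frac{mL}8 .$$
So $\mathbb E_if_i\ge mL/4$ for at least $n/2$ establishments. By Claim B.2 and (5),
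$$\frac n2\cdot\frac{mL}4\le(8L)^k\,\mathbb E_0\sum_if_i\le(8L)^k\cdot2rm\rho\le(8L)^k\,\frac{mL}8 .$$
Hence $n\le(8L)^k\le(136\,r\rho)^k$. □

PROOF OF **LEMMA 5.5**. Set
$$t=\lceil2\log_2n\rceil+1,\qquad d=\big\lceil\sqrt{\ln n/\ln\ln n}\,\big\rceil,\qquad r=\lceil16\,t\,n^{2/d}\rceil .$$
Both $r$ and $t^d$ are $\exp(O(\sqrt{\ln n\ln\ln n}))$. Draw independent uniform words $w_i\in[r]^t$ for the establishments and $y_v\in[r]^t$ for the cells. Put $i$ in $v$ if $w_i$ and $y_v$ differ in every coordinate. We exclude four events.

1. *Some $w_i$ and $y_v$ agree in at least $d$ coordinates.* This has probability at most $n^2(t/r)^d\le1/16$.

2. *More than a quarter of the pairs $(i,v)$ have $i\notin v$.* Each pair has $i\notin v$ with probability at most $t/r\le1/16$. By Markov's inequality, the event has probability at most $1/4$.

3. *Some cell is empty.* This has probability at most $m\,16^{-n}\le1/16$.

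4. *Some $r$ cells have $r$ establishments in common.* Fix the cells and the establishments. In each coordinate, some $S\subseteq[r]$ must contain all $r$ cell symbols and none of the $r$ establishment symbols. For a given $S$ this has probability $(|S|/r)^r(1-|S|/r)^r\le4^{-r}$, so the probability for one coordinate is at most $2^{-r}$. The event therefore has probability at most $n^{2r}2^{-rt}\le2^{-r}$.

These probabilities sum to less than one, so we can fix words for which none of the events occurs. Excluding the second event ensures that at least $n/2$ establishments lie in at least $m/2$ cells. The workload is thus $r$-spread.

It remains to construct the noise. Let $\mathcal I$ be the family of subsets of $[t]$ with fewer than $d$ elements, and let $K=|\mathcal I|\le t^d$. Because the first event does not occur, inclusion-exclusion stops early:
$$\mathbf 1[i\in v]=\prod_{l=1}^t\big(1-\mathbf 1[w_i(l)=y_v(l)]\big)=\sum_{I\in\mathcal I}(-1)^{|I|}\,\mathbf 1\big[w_i|_I=y_v|_I\big].\tag{7}$$
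Draw independent $\zeta_{I,z}\sim\mathrm{Lap}(K)$ for all $I\in\mathcal I$ and $z\in[r]^I$, and set
$$Z_v=\sum_{I\in\mathcal I}(-1)^{|I|}\,\zeta_{I,\,y_v|_I}.$$
Adding $\theta$ to each of the $K$ variables $\zeta_{I,\,w_i|_I}$ changes the joint density by a factor of at most $e^{|\theta|}$. By (7), it adds $\theta a_i$ to $Z$. So $Z$ is a sliding noise, with $\sigma_v=\sqrt2\,K^{3/2}$. □

PROOF OF **THEOREM 5.6**. **Upper bound:** If $\mu=\sqrt T$, use Theorem 4.3(a). Otherwise $\mu=n^{1/k}$, and we use Theorem 4.1 with $p=k(1-1/\ln n)$. For large $n$ we have $p\ge(k+2)/2$, so $c_p=O_k(1)$. Moreover $\epsilon-p\lambda=\epsilon/\ln n$ and $\|s\|_{v,p}\le n^{1/p}s_v=O(n^{1/k})s_v$. Hence $\Pi(n,T)=O(n^{1/k}\ln n)=O(\mu\ln\mu)$.

**Lower bound:** Apply Lemma 5.5 with $\lfloor\mu^k\rfloor\le n$ establishments and $\lfloor\mu^2\rfloor\le T$ cells, each cell forming its own table. This is permitted because $k>2$. Both $r$ and $\sigma=\max_v\sigma_v$ are at most $\exp(O(\sqrt{\ln\mu\ln\ln\mu}))$.

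Let $\Pi$ have the property in Definition 5.1. When all sizes are at least $2/\alpha$, we have $s_v\le2\alpha x_v$. Lemma 5.4 therefore applies with $\rho=\max(1,2\alpha\Pi\sigma/\epsilon)$, and gives $\rho=\Omega(\mu/r)$. For large $\mu$ this exceeds one, so $\Pi=\Omega(\mu/(r\sigma))$. □

PROOF OF **COROLLARY 5.7**. For $2<p<k$, apply Theorem 4.1 and the inequality $s_v\le\|s\|_{v,p}$. For $p>k$, such a constant would give $\Pi(n,n)\le Cn^{1/p}$, because $\|s\|_{v,p}\le n^{1/p}s_v$. This contradicts the bound $\Pi(n,n)\ge n^{1/k-o(1)}$ of Theorem 5.6. □
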